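# Prediction Inference with Many Nonstationary Gaussian Predictors: Unit Roots, Spurious Regression and LLM Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Text-based inflation forecasts combine a short official series with many persistent features. We construct a prediction interval for this setting that needs no differencing, unit-root test or bandwidth. We assume that the series are centered, jointly Gaussian and nondegenerate, and that some unknown scalar filter makes them weakly dependent. The filter may have unit, near-unit, seasonal or explosive roots, provided that the number of features sharing this persistence is proportional to the sample size $T$. The number $p$ of features is $O(T)$ for ridge regression, and $p/T$ stays below one for least squares. We prove that fixed-horizon forecast errors are then bounded in probability and asymptotically normal, and that the interval has asymptotically exact coverage, uniformly over the class. Neither correct specification nor cointegration is required, and the two-step LLM-CPI estimator of Fan, Lv, Sun and Wang is covered. We also solve the Gaussian spurious regression problem when $p/T\to\kappa\in(0,1)$. A random walk regressed on $p$ independent random walks has limiting forecast error variance $(1+\kappa)/\{2\kappa(1-\kappa)\}$ times its innovation variance, and its Durbin–Watson statistic tends to $4-4/(1+\kappa)^2$.

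*Running title*: Prediction inference with many nonstationary predictors

## 1 Introduction

Official inflation figures arrive once a month, whereas large language models (LLMs) can turn online text into almost any number of related series. Fan et al. (2025) exploit this in their LLM-CPI method. It augments an autoregression for the consumer price index (CPI) with text embeddings and LLM-generated surrogates. They prove that its prediction intervals are asymptotically valid when the model is stationary, correctly specified and consistently estimated.

Text data strain all three assumptions. Their application has 60 months, 20 topics and 768 BERT coordinates before feature selection. Topics and vocabulary can drift without returning to a mean. The surrogate equation is offered only as a working model. The authors accordingly ask whether the gains of such forecasts reflect real predictive content or spurious correlation.

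This leads to the question studied here. What is the law of the forecast error when the predictors are both numerous and nonstationary, and can it be estimated from the fitted regression? Classical theory is discouraging. With a few unit-root regressors, limit laws are nonstandard and depend on cointegration, and the residuals of a spurious regression are of order $\sqrt T$.

We show that these difficulties disappear for Gaussian series when proportionally many predictors share the persistence. The usual Box–Jenkins (BJ) interval is still too short, but a correction computed from the hat matrix repairs it. Table 1 illustrates this when the target, the surrogates and $p=T/3$ irrelevant embeddings are all random walks.

| Fitted equation | Forecast error variance | Residual variance | BJ coverage | Coverage of interval (5) |
|---|---|---|---|---|
| Embeddings only | $3\sigma^2$ | $2\sigma^2/3$ | 64.4% | 95% |
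| LLM-CPI | $7\sigma_e^2/4$ | $\sigma_e^2/2$ | 70.5% | 95% |

*Table 1. One-step limits from Theorems 1 and 3 at nominal level 95%. Here $\sigma^2$ is the innovation variance of the target, and $\sigma_e^2$ is the part not explained by the surrogate innovations.*

### 1.1 Related works

The first related literature concerns spurious regression. Granger and Newbold (1974) identified its symptoms, and Phillips (1986) derived the limits for a fixed number of regressors. Phillips (1998) showed that increasingly many unrelated trends can represent a given stochastic trend. In proportional dimension, Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) analyzed the canonical correlations behind cointegration tests. These are in-sample results. Nagel (2025) argued that heavily parameterized regressions on persistent predictors mechanically put weight on recent outcomes. Theorem 3 quantifies a related effect exactly.

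A second literature studies high-dimensional regression with dependent observations. The closest work is Atanasov et al. (2024). They derive ridge risks for a separable space–time covariance with noise independent of the design, and they allow a test point correlated with the sample. They also correct generalized cross-validation when the noise and the covariates have the same temporal correlation. The stationary case of Theorem 3(a) falls within their model. Moniri and Hassani (2024) and Lahiry and Tieplova (2026) study ridge estimation under dependent designs. Mikusheva and Sølvsten (2023) show that feedback makes least squares inconsistent with many autocorrelated regressors, and they develop inference for coefficients. The bias in Theorem 3(b) is of their type.

A third literature constructs prediction intervals. Leave-one-out intervals are valid with many regressors and independent observations (Steinberger and Leeb, 2016). Jiang et al. (2026) show that they can fail under mild temporal dependence, and restore approximate coverage for stable algorithms by leaving out a window. For low-dimensional autoregressions with unit roots, see Fuller and Hasza (1981) and Ing (2001). We know of no earlier interval with asymptotically exact coverage that allows proportionally many integrated predictors together with feedback and misspecification.

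### 1.2 Main innovations

Theorem 1 gives one interval for all Gaussian systems satisfying Conditions 1–3 below, whether they are stationary, integrated or explosive. Theorem 2 verifies these conditions for well-conditioned vector autoregressions with roots in $[0,1]$. There the requirement of shared persistence can be enforced by adding simulated random walks to the regression. Theorem 3 gives closed-form limits when the embeddings are irrelevant and have the same root as the target.

The key observation is that a regression in levels is a weighted regression on filtered data. The weights explode only on a subspace of small relative dimension, and proportionally many persistent regressors absorb that subspace. The proof then uses Gaussian integration by parts and the Poincaré inequality, as in Pastur and Shcherbina (2011). The idea of estimating risk from derivatives of the fit, without solving fixed-point equations, follows Bellec (2023), who treats independent observations.

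Section 2 describes the setting, and Section 3 presents the interval and its theory. Section 4 gives the solvable examples, and Section 5 discusses limitations. The Supplementary Material contains all proofs.

## 2 Persistent text time series

### 2.1 Data and fitted equation

Fix a horizon $h$ and put $n=T+h$. The variables form two blocks.

- The vector $z_t\in\mathbb R^k$ has fixed dimension. It begins with the target and its lags $y_t,y_{t-1},\dots,y_{t-q}$, where $q\ge0$. It may also contain surrogates, their lags and macroeconomic indicators.
- The vector $x_t\in\mathbb R^p$ contains the embeddings and any further surrogates or lags of these. Its dimension may grow with $T$.

As in Fan et al. (2025), everything except $y_{T+1},\dots,y_n$ is observed through month $n$. Let $Z$ and $X$ be the $n$-row data matrices. Block subscripts 1 and 2 refer to the first $T$ and the last $h$ months.

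For a deterministic penalty matrix $\Lambda\succeq0$, define
$$H=X_1(X_1^\top X_1+T\Lambda)^{-1}X_1^\top,\qquad \widehat M=T^{-1}Z_1^\top(I-H)Z_1 .$$
Let $\chi$ be a fixed continuous map from positive definite $k\times k$ matrices to vectors with first entry 1. Set
$$\hat\theta=\chi(\widehat M),\qquad \hat\beta=(X_1^\top X_1+T\Lambda)^{-1}X_1^\top Z_1\hat\theta,\qquad \hat e=Z\hat\theta-X\hat\beta. \tag{1}$$
Thus $\hat e_1$ contains the residuals and $\hat e_2$ the out-of-sample equation errors.

The choice $\chi(M)=\arg\min\{\theta^\top M\theta:\theta_1=1\}$ gives the regression of $y_t$ on all other variables, with penalty $\Lambda$ on $\beta$. The two-step LLM-CPI estimator is also of the form (1), with $\Lambda=0$. Both of its steps include $x_t$, so by the Frisch–Waugh–Lovell theorem their remaining coefficients are continuous functions of $\widehat M$.

Write $\hat\theta=(1,-\hat\alpha_1,\dots,-\hat\alpha_q,\dots)^\top$. The iterated forecast solves $\hat\theta^\top z_t=\hat\beta^\top x_t$ for $y_t$, with unobserved lags replaced by earlier forecasts. If $\hat\psi_j$ are the power series coefficients of $(1-\sum_l\hat\alpha_l\zeta^l)^{-1}$, then
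$$y_{T+h}-\hat y_{T+h}=\hat\psi^\top\hat e_2,\qquad \hat\psi=(\hat\psi_{h-1},\dots,\hat\psi_0)^\top. \tag{2}$$

### 2.2 A class of nonstationary processes

Fix constants $0<c_0<1<C_0$. The law of the data, the penalty and the filter below may all depend on $T$.

**Condition 1 (weak dependence after filtering).** The matrix $[Z,X]$ is centered Gaussian, and $p\le C_0T$. There is a real polynomial $d(\zeta)=\sum_jd_j\zeta^j$ with $d_0=1$, whose degree and coefficients are bounded by $C_0$, with the following property. Let $D=(d_{t-s})_{t,s\le n}$ be its lower triangular filter matrix, and let $u_t^\top$ be the rows of $D[Z,X]$. Then the covariance matrix of $(u_1^\top,\dots,u_n^\top)$ has spectral norm at most $C_0$, and
$$\|\Gamma_{t,s}-\Gamma_{t-1,s-1}\|\le \frac{C_0}{ts},\qquad 1\le t,s\le n. \tag{3}$$
Here $\Gamma_{t,s}=\mathbb E u_tu_s^\top$, and $\Gamma_{t,s}=0$ if an index is zero.

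**Condition 2 (shared persistence).** With $V=DX$,
$$DD^\top+T^{-1}\mathbb E VV^\top\succeq c_0I_n .$$

**Condition 3 (nondegeneracy).**

(i) $\operatorname{Var}\{(\theta^\top,\beta^\top)u_n\}\ge c_0\|\theta\|^2$ for all $\theta$ and $\beta$.

(ii) $\|\Lambda\|\le C_0$. The span $\mathcal N$ of the eigenvectors of $\Lambda$ with eigenvalues below $c_0$ has dimension at most $(1-c_0)T$. Every unit vector $\beta\in\mathcal N$ satisfies $\det\operatorname{Cov}(X_1\beta)\ge c_0^T$.

For stationary $u_t$, bound (3) only requires autocovariances of order $1/m$ at lag $m$. It also accommodates start-up effects. Overdifferencing is allowed, so stationary and integrated series can be mixed. Nothing requires the fitted equation to be correct, its errors to be uncorrelated, or the text to be unaffected by past CPI releases.

Condition 2 is automatic when $d=1$. For any other $d$, it holds, with an adjusted constant, if proportionally many columns of $V$ have covariance bounded below. For $d(\zeta)=1-\zeta$, it suffices that proportionally many features are random walks.

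Condition 3(ii) covers ridge regression with $c_0I\preceq\Lambda\preceq C_0I$. It also covers least squares when $p\le(1-c_0)T$ and no combination of features is nearly deterministic.

## 3 Prediction inference with many persistent features

### 3.1 A frequency-corrected prediction interval

Let $\omega_j=2\pi j/T$ and $g_j=T^{-1/2}(e^{it\omega_j})_{t\le T}$. Define
$$\hat\tau_m=\frac1T\sum_{j=1}^T\frac{|g_j^*\hat e_1|^2}{1-g_j^*Hg_j}\cos(m\omega_j). \tag{4}$$
Each ordinate of the residual periodogram is divided by one minus the leverage of its frequency. This is the HC2 adjustment (MacKinnon and White, 1985) applied in the Fourier basis.

Let $\widehat L$ be the lower Cholesky factor of $I_h+X_2(X_1^\top X_1+T\Lambda)^{-1}X_2^\top$, and put
$$\widehat\Sigma=\widehat L\,(\hat\tau_{i-j})_{i,j\le h}\,\widehat L^\top.$$
With $\Phi$ the standard normal distribution function, the interval is
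$$\mathrm{PI}=\Big[\hat y_{T+h}\pm\Phi^{-1}(1-\alpha/2)\,(\hat\psi^\top\widehat\Sigma\hat\psi)^{1/2}\Big]. \tag{5}$$
It does not involve $d$. For $h=1$ and least squares, it is the textbook regression interval with $\hat\tau_0$ in place of $\|\hat e_1\|^2/(T-p)$.

### 3.2 Theoretical justifications

**Theorem 1.** Fix $h,k,q,\chi,c_0,C_0$ and $\alpha\in(0,1)$. Consider any sequence of models satisfying Conditions 1–3 as $T\to\infty$. Then (5) is well defined with probability tending to one, and $\|\widehat\Sigma\|$ and $\|\widehat\Sigma^{-1}\|$ are $O_p(1)$. Moreover,
$$\widehat\Sigma^{-1/2}\hat e_2\xrightarrow{d}N(0,I_h),\qquad \mathbb P(y_{T+h}\in\mathrm{PI})\to1-\alpha .$$

Because the sequence is arbitrary, the coverage converges uniformly over the class. In particular, roots may approach or cross the unit circle at any rate. The interval has bounded length even if the variance of the target diverges and the fitted equation contains no lag of it.

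This last conclusion fails without Condition 2. For example, take a random walk $z_t=y_t$ and no features. The other conditions hold, but the forecast error is $y_{T+1}$, which has order $\sqrt T$.

The next theorem allows each series its own degree of persistence.

**Theorem 2.** Fix $q'\ge q$. Let $w_t=\Pi w_{t-1}+\epsilon_t$ for $t>-q'$, and let $w_t=0$ before then. Assume that the $\epsilon_t$ are independent $N(0,\Sigma)$ with $c_0I\preceq\Sigma\preceq C_0I$, and that
$$\Pi=W\operatorname{diag}(\phi_i)W^{-1},\qquad \phi_i\in[0,1],\qquad \|W\|\|W^{-1}\|\le C_0 .$$
Let $(z_t,x_t)$ consist of distinct entries of $(w_t,\dots,w_{t-q'})$. Suppose that:

(i) either $\Lambda=0$ and $p\le(1-c_0)T$, or $c_0I\preceq\Lambda\preceq C_0I$ and $p\le C_0T$;

(ii) at least $c_0T$ entries of $x_t$ are coordinates $w_{it}$ that satisfy $w_{it}=\phi_i'w_{i,t-1}+\epsilon_{it}$ with $\phi_i'\in[1-C_0/T,1]$.

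Then the conclusions of Theorem 1 hold.

**Remark 1.** The forecaster can enforce (ii) by appending $\lceil c_0T\rceil$ independently simulated Gaussian random walks to $x_t$, as long as (i) still holds. The resulting interval is asymptotically valid uniformly over all root configurations in $[0,1]$ and all cointegration ranks in this model. The added regressors can increase the forecast variance, as Theorem 3(b) illustrates.

## 4 Exactly solvable examples

### 4.1 Settings

Fix any real $\phi$. Starting from zero at time 0, let
$$y_t=\phi y_{t-1}+\epsilon_t,\qquad x_t=\phi x_{t-1}+\eta_t .$$
The target and surrogate innovations $(\epsilon_t,\epsilon_t^S)$ are i.i.d. centered normal with a fixed positive definite covariance matrix. The $\eta_t$ are i.i.d. centered normal with any nonsingular covariance matrix, and are independent of these innovations. The embeddings are therefore irrelevant.

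Let $\sigma^2=\operatorname{Var}\epsilon_t$, let $\rho^2$ be the squared multiple correlation of $\epsilon_t$ with $\epsilon_t^S$, and put $\sigma_e^2=\sigma^2(1-\rho^2)$. Take $\Lambda=0$, $h=1$ and $p/T\to\kappa\in(0,1)$. Define
$$\Delta=\sqrt{(1-\phi^2)^2+4\kappa^2\phi^2},\qquad G=\frac{1+\phi^2+\Delta}{2(1-\kappa)},\qquad r=\frac\phi G,\qquad s=\kappa G(1-r^2). \tag{6}$$

### 4.2 Results

**Theorem 3.** In the setting of Section 4.1, $\widehat L^2\to G$ in probability, and the following hold.

(a) Regress $y_t$ on $x_t$ alone. Then
$$y_{T+1}-\hat y_{T+1}\xrightarrow{d}N(0,\sigma^2G/\Delta),\qquad T^{-1}\|\hat e_1\|^2\xrightarrow{p}\sigma^2\kappa/s .$$
If $\phi=1$, the Durbin–Watson statistic converges in probability to $4-4/(1+\kappa)^2$.

(b) Let $y_t^S=\phi y^S_{t-1}+\epsilon_t^S$ with $y_0^S=0$, and let $z_t=(y_t,y_{t-1},y_t^S,y_{t-1}^S)$. For both joint least squares and the two-step LLM-CPI estimator,
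$$y_{T+1}-\hat y_{T+1}\xrightarrow{d}N\{0,\sigma_e^2(1+s/\Delta)\},\qquad T^{-1}\|\hat e_1\|^2\xrightarrow{p}\sigma_e^2/G,\qquad \hat\alpha_1\xrightarrow{p}r .$$

(c) Let $y_t^S=\epsilon_t^S$ and $z_t=(y_t,y_{t-1},y_t^S)$. For joint least squares,
$$\phi-\hat\alpha_1\xrightarrow{p}(\phi-r)\frac{1-\rho^2}{1-\rho^2+\mu\rho^2},\qquad \mu=\frac{1-r^2}{1-r^2+(\phi-r)^2}.$$

The constants in (6) are real analytic in $\phi$ on the whole line, so the unit root is no longer a singular point. At $\phi=1$,
$$G=\frac1r=\frac{1+\kappa}{1-\kappa},\qquad \frac G\Delta=\frac{1+\kappa}{2\kappa(1-\kappa)},\qquad 1+\frac s\Delta=1+\frac{2\kappa}{1-\kappa^2}.$$

Part (a) shows that unrelated random walks track the target out of sample with bounded error, although the target has variance $T\sigma^2$. The error variance is smallest at $\kappa=\sqrt2-1$, where it is about $2.91\sigma^2$. At the same value of $\kappa$, the Durbin–Watson statistic tends to exactly 2. Close out-of-sample tracking and a clean Durbin–Watson statistic can thus both occur with no predictive content. A comparison with the no-change forecast does expose the problem.

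In part (b), the limiting coverage of the BJ interval is
$$2\Phi\Big(\Phi^{-1}(1-\alpha/2)\big/\sqrt{G(1+s/\Delta)}\Big)-1 .$$
The textbook leverage and degrees-of-freedom corrections are not sufficient either. In part (a) with $\phi=1$, they recover only the fraction $(1+\kappa)/2$ of the forecast variance.

**Remark 2.** Remark 1 of Fan et al. (2025) suggests that surrogates may reduce autoregressive bias by reducing the error variance. For the autoregressive coefficient in this example, the answer depends on the surrogate's dynamics. A serially uncorrelated surrogate removes the bias as $\rho^2\to1$. A surrogate with the target's own root leaves the bias unchanged for every $\rho^2<1$.

## 5 Discussions

When proportionally many Gaussian features share the strongest persistence in a system, least squares and ridge regression absorb that persistence. The remaining forecast error is asymptotically normal, and its variance can be estimated from the residuals and the leverages.

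The coverage proved here is marginal and asymptotic at a fixed horizon. Table 1 reports limits, and we make no claim about their accuracy at $T=60$. The theory does not cover non-Gaussian series, deterministic trends, data-driven feature selection or data-driven penalties. It would also be useful to know whether Condition 2 can be removed when the fitted equation already contains the lags that make the target stationary.

---

# Supplementary Material

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1_t$ is a coordinate vector, and $\int$ is the average over $\omega\in[0,2\pi]$. We write $|d|^2$ for $|d(e^{i\omega})|^2$. Positive constants $c$ and $C$ do not depend on $T$.

A random quantity is $O_*(x)$ if, for every $m\ge1$, its $L^m$ norm is at most $C_mx$ for all large $T$. These bounds are uniform over the deterministic test vectors and matrices that appear in them. They multiply by Hölder's inequality and add by Minkowski's inequality. Put $\nu=T^{-1/2}\log^2T$.

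## A Proofs of main results

### A.1 Reformulation and standard tools

In Sections A.1–A.3, replace $\hat\theta$ in (1) by a fixed vector $\theta\in\mathbb R^k$. Put $Y=DZ\theta$ and $U=[Y,V]$. The rows of $U$ satisfy the covariance bounds of Condition 1 with a constant depending on $\theta$. We now use $\Gamma_{t,s}$ for their covariances.

Let $P=[I_T,0]$, $\Omega=D_{11}D_{11}^\top$ and $N=T^{-1/2}PV$. Define
$$\mathcal G=\begin{pmatrix}\Omega&N\\N^\top&-\Lambda\end{pmatrix}^{-1}=\begin{pmatrix}Q&B\\B^\top&-R\end{pmatrix}.$$
Since $X_1=D_{11}^{-1}PV$, block inversion gives
$$R=(X_1^\top X_1/T+\Lambda)^{-1},\qquad B=\Omega^{-1}NR,\qquad D_{11}^\top QD_{11}=I-H. \tag{A.1}$$
Put $\lambda=QPY$ and $b=(1,-\hat\beta^\top)^\top$. Then
$$\binom{\lambda}{\sqrt T\hat\beta}=\mathcal G\binom{PY}{0},\qquad D\hat e=Ub,\qquad \Omega\lambda=PUb,\qquad \hat e_1=D_{11}^\top\lambda. \tag{A.2}$$
Define $\mathcal G^+,Q^+,B^+,R^+$ in the same way from all $n$ rows, with $DD^\top$ and $T^{-1/2}V$ in place of $\Omega$ and $N$.

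Let $\widetilde U=[\widetilde Y,\widetilde V]$ be an independent copy of $U$, and let $\widetilde{\mathbb E}$ denote expectation over it. A dot denotes a directional derivative in $U$. We use three standard facts.

**(F1) Gaussian Poincaré inequality** (Pisier, 1986). Since $\|\operatorname{Cov}(\operatorname{vec}U)\|\le C$, a smooth function $\Psi$ satisfies
$$\|\Psi(U)-\mathbb E\Psi(U)\|_{L^m}\le C_m\big\|\,\|\nabla\Psi(U)\|_F\big\|_{L^m}.$$

**(F2) Gaussian integration by parts.** If $W(U)$ is a smooth matrix function that is square integrable together with its derivatives, then $\mathbb E\langle U,W\rangle=\mathbb E\langle\widetilde U,\dot W\rangle$. The derivative is taken in the direction $\widetilde U$.

**(F3) Kolmogorov–Szegő formula** (Brockwell and Davis, 1991, Chapter 5). Let $a$ be even with $c\le a\le C$, and let $\mathcal T(a)$ be its Toeplitz operator on $\ell^2(\mathbb N_0)$. Then
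$$\langle\mathbf 1_0,\mathcal T(a)^{-1}\mathbf 1_0\rangle^{-1}=\exp\int\log a .$$
The normalized innovation filter $l=\mathcal T(a)^{-1}\mathbf 1_0/\langle\mathbf 1_0,\mathcal T(a)^{-1}\mathbf 1_0\rangle^{1/2}$ satisfies $|\sum_ml_me^{im\omega}|^2=1/a(\omega)$ almost everywhere.

When $\Lambda$ is singular, we apply (F1) and (F2) with $\Lambda+\delta I$ and let $\delta\downarrow0$. The bounds below hold uniformly for $\delta\in[0,1]$, so dominated convergence justifies this step.

Finally, put $K_{ij}=\Gamma_{i,j}-\Gamma_{i-1,j-1}$. Let $J_{ij}$ be the $n\times n$ matrix with ones at the positions $(i+m,j+m)$, $m\ge0$, and zeros elsewhere. Telescoping and (3) give
$$\Gamma_{t,s}=\sum_{i,j}(J_{ij})_{ts}K_{ij},\qquad \|J_{ij}\|\le1,\qquad \sum_{i,j}\|K_{ij}\|\le C\log^2T.$$
Hence, for conformable matrices $W$ that do not depend on $\widetilde U$,
$$\widetilde{\mathbb E}\,\widetilde UW\widetilde U^\top=\sum_{i,j}\operatorname{tr}(W^\top K_{ij})J_{ij}, \tag{A.3}$$
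$$\|\widetilde{\mathbb E}\,\widetilde UW\widetilde U\|=\Big\|\sum_{i,j}J_{ij}W^\top K_{ij}\Big\|\le C\|W\|\log^2T. \tag{A.4}$$
Padding $W$ with zeros gives the same formulas with $\widetilde V$ in either position.

### A.2 Four lemmas

The first lemma is where shared persistence removes the singularity of $\Omega^{-1}$.

**Lemma 1.** We have $\|U\|=O_*(\sqrt T)$ and $\|\mathcal G\|+\|\mathcal G^+\|=O_*(1)$. Consequently $\|b\|=O_*(1)$ and $\|\lambda\|=O_*(\sqrt T)$.

*Proof.* For unit vectors $v$ and $w$, the variable $v^\top Uw$ is centered normal with variance at most $C$. A union bound over $1/4$-nets gives
$$\mathbb P(\|U\|>x\sqrt T)\le e^{-cx^2T},\qquad x\ge C .$$

We next prove a claim that will be used twice. Let $W\succeq0$ be deterministic, and let $\mathcal E$ be the span of its eigenvectors with eigenvalues below a constant $\eta>0$. Let $N_0$ be a random matrix with $\|N_0\|\le\|U\|/\sqrt T$. Suppose that, for some $c_1\in(0,1)$ and $m\ge c_1T$,
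$$\dim\mathcal E\le(1-c_1)m,\qquad \mathbb P(\|N_0v\|\le\delta)\le(C\delta)^m$$
for all $\delta>0$ and all unit vectors $v\in\mathcal E$. The claim is that $\|(W+N_0^\top N_0)^{-1}\|=O_*(1)$.

This is immediate if $\mathcal E=\{0\}$. Otherwise let $\sigma_0$ be the minimum of $\|N_0v\|$ over the unit sphere of $\mathcal E$. Take a $(\delta/x)$-net of that sphere, with $x=\delta^{-c_1/2}$. For all $\delta$ below a constant,
$$\mathbb P(\sigma_0\le\delta)\le e^{-cx^2T}+(3x/\delta)^{(1-c_1)m}(2C\delta)^m\le\delta^{c'T}.$$
Thus $1/\sigma_0=O_*(1)$. Now write any vector as $v=v'+v''$ with $v'\in\mathcal E$ and $v''\perp\mathcal E$, and put $\zeta^2=v^\top(W+N_0^\top N_0)v$. Then
$$\|v''\|\le\zeta/\sqrt\eta,\qquad \sigma_0\|v'\|\le\zeta+\|N_0\|\|v''\|,$$
which proves the claim.

First apply the claim with $W=\Lambda$, $N_0=N$, $\eta=c_0$ and $m=T$. Since $\det D_{11}=1$, Condition 3(ii) bounds the density of $PV\beta$ by $(2\pi c_0)^{-T/2}$ for unit $\beta\in\mathcal N$. Multiplying by the volume of a ball of radius $\delta\sqrt T$ gives the required probability bound. As $R^{-1}\succeq\|D\|^{-2}(N^\top N+\Lambda)$, we obtain $\|R^+\|\le\|R\|=O_*(1)$.

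Next take $W=\Omega$ and $N_0=N^\top$. Since $\det\Omega=1$ and $\|\Omega\|\le C$,
$$\dim\mathcal E\le CT/\log(1/\eta).$$
Let $\eta\le c_0/2$, and let $v\in\mathcal E$ be a unit vector. By Conditions 1 and 2, the covariance matrix of $V^\top P^\top v$ has trace at least $c_0T/2$, norm at most $C$ and dimension at most $CT$. It therefore has at least $m=\lceil c_1T\rceil$ eigenvalues above $c_1$, for some $c_1\le1/2$ that does not depend on $\eta$. Projection onto the corresponding eigenvectors gives the required probability bound. Choosing $\eta$ small makes $\dim\mathcal E\le m/2$. Hence $\|(\Omega+NN^\top)^{-1}\|=O_*(1)$.

The block equations for $\mathcal G$ imply
$$(\Omega+NN^\top)B=N(R+I-\Lambda R),\qquad (\Omega+NN^\top)Q=I-NB^\top+N\Lambda B^\top .$$
These bound $B$ and then $Q$. The same argument applies to $\mathcal G^+$. The bounds on $b$ and $\lambda$ follow from (A.2). ∎

**Lemma 2.** Let $v,w$ be deterministic unit vectors, and let $W$ be deterministic with $\|W\|\le1$. Each of
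$$v^\top\mathcal Gw,\quad T^{-1/2}v^\top VB^\top w,\quad T^{-1}\operatorname{tr}(WR),\quad b^\top Wb,\quad T^{-1}\lambda^\top W\lambda,\quad T^{-1}Y^\top P^\top QPY$$
differs from its mean by $O_*(T^{-1/2})$. The first three statements also hold for $\mathcal G^+$. Moreover, $v^\top\lambda=O_*(1)$ and $v^\top Ub=O_*(1)$.

*Proof.* Differentiating the inverse matrix and the linear system in (A.2) gives
$$\begin{aligned}
\dot B^\top&=R\dot N^\top Q-B^\top\dot NB^\top,\\
\dot\lambda&=QP\dot Ub-T^{-1/2}B\dot V^\top P^\top\lambda,\\
\dot{\hat\beta}&=T^{-1/2}B^\top P\dot Ub+T^{-1}R\dot V^\top P^\top\lambda,
\end{aligned}\tag{A.5}$$
and $\|\dot{\mathcal G}\|\le\|\mathcal G\|^2\|\dot N\|$. By Lemma 1, the suprema over $\|\dot U\|_F\le1$ of $\|\dot{\mathcal G}\|$ and $\|\dot{\hat\beta}\|$ are $O_*(T^{-1/2})$, and that of $\|\dot\lambda\|$ is $O_*(1)$. The six listed functions therefore have gradients of size $O_*(T^{-1/2})$, and (F1) applies.

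The functions $v^\top\lambda$ and $v^\top Ub$ have gradients of size $O_*(1)$. They are odd under $U\mapsto-U$, so their means are zero. Another application of (F1) completes the proof. ∎

Define the positive semidefinite $n\times n$ matrices
$$\widehat S=T^{-1}\widetilde{\mathbb E}\,\widetilde VR\widetilde V^\top,\qquad \widehat F=\widetilde{\mathbb E}\,\widetilde Ubb^\top\widetilde U^\top,$$
and put
$$S=\mathbb E\widehat S,\qquad F=\mathbb E\widehat F,\qquad A=DD^\top+S .$$
The covariance bound in Condition 1 gives $\|S\|\le C\,\mathbb E\|R\|\le C$ and $\|F\|\le C\,\mathbb E\|b\|^2\le C$. By (A.3) and Lemma 2, for every deterministic unit vector $v$,
$$\|\widehat S-S\|+\|\widehat F-F\|+|v^\top(\widehat S-S)P^\top\lambda|=O_*(\nu). \tag{A.6}$$
The last term uses $v^\top J_{ij}P^\top\lambda=O_*(1)$ in each summand.

**Lemma 3.** For large $T$, $A\succeq cI$. For deterministic unit vectors $v,w$, each of
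$$v^\top(T^{-1/2}VB^\top-SP^\top Q)w,\qquad v^\top(Q-A_{11}^{-1})w,\qquad v^\top(Q^+-A^{-1})w$$
is $O_*(\nu)$.

*Proof.* By (F2) and (A.5),
$$T^{-1/2}\mathbb E\,v^\top VB^\top w=\mathbb E\,v^\top\widehat SP^\top Qw-T^{-1}\mathbb E\,v^\top\widetilde VB^\top P\widetilde VB^\top w .$$
The last term is $O(T^{-1}\log^2T)$ by (A.4). By (A.6), replacing $\widehat S$ with $S$ costs $O(\nu)$. Lemma 2 now proves the first estimate.

Take expectations in $\Omega Q+NB^\top=I$. The first estimate is uniform in $v$ and $w$, so
$$\|A_{11}\mathbb EQ-I\|=O(\nu).$$
Since $\|\mathbb EQ\|\le C$, it follows that $\|A_{11}^{-1}\|\le C$ and $\|\mathbb EQ-A_{11}^{-1}\|=O(\nu)$. Lemma 2 gives the second estimate.

The same argument applies to $\mathcal G^+$, with $S^+$ defined from $R^+$. The matrix $R-R^+$ has rank at most $h$ and norm $O_*(1)$, so $\|S-S^+\|=O(T^{-1})$. This gives $\|A^{-1}\|\le C$ and the third estimate. ∎

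Now introduce $\xi=Ub+SP^\top\lambda$. By (A.2) and $(DD^\top)_{21}=D_{21}D_{11}^\top$, we have the exact identities
$$\lambda=A_{11}^{-1}\xi_1,\qquad D_{22}\hat e_2=\xi_2-A_{21}A_{11}^{-1}\xi_1. \tag{A.7}$$

**Lemma 4.** We have $\|\mathbb E\xi\xi^\top-F\|\to0$. If $v=v_T$ is deterministic with bounded norm and $v^\top Fv\to\sigma_v^2$, then $v^\top\xi\xrightarrow{d}N(0,\sigma_v^2)$.

*Proof.* Let $v,w$ be unit vectors. Let $\Psi$ be smooth with $|\Psi(0)|+\sup|\Psi'|\le C$, and evaluate $\Psi$ and $\Psi'$ at $w^\top\xi$. By Lemma 2, $\Psi=O_*(1)$. By (F2),
$$\mathbb E[v^\top Ub\,\Psi]=-\mathbb E\big[\Psi\,\widetilde{\mathbb E}(v^\top\widetilde V\dot{\hat\beta})\big]+\mathbb E\big[\Psi'\,\widetilde{\mathbb E}\{(v^\top\widetilde Ub)(w^\top\dot\xi)\}\big]. \tag{A.8}$$
Equations (A.4)–(A.6) give
$$\widetilde{\mathbb E}(v^\top\widetilde V\dot{\hat\beta})=v^\top\widehat SP^\top\lambda+T^{-1/2}v^\top\widetilde{\mathbb E}(\widetilde VB^\top P\widetilde U)b=v^\top SP^\top\lambda+O_*(\nu).$$

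For the second term of (A.8), put
$$E=T^{-1/2}VB^\top-SP^\top Q,\qquad w_0=(T^{-1/2}VR+SP^\top B)^\top w,$$
so that $\|w_0\|=O_*(1)$. By (A.5),
$$w^\top\dot\xi=w^\top\widetilde Ub-w^\top EP\widetilde Ub-T^{-1/2}\lambda^\top P\widetilde Vw_0 .$$
Multiply by $v^\top\widetilde Ub$ and apply (A.3). The three terms contribute, respectively,
$$w^\top\widehat Fv=w^\top Fv+O_*(\nu),$$
$$-\sum_{i,j}(b^\top K_{ij}b)\,w^\top EPJ_{ij}v=O_*(\nu\log^2T),$$
$$-T^{-1/2}\sum_{i,j}\{(0,w_0^\top)K_{ij}b\}\,\lambda^\top PJ_{ij}v=O_*(\nu).$$
These estimates use (A.6), Lemma 3 and Lemma 2, in that order. Therefore
$$\mathbb E[v^\top\xi\,\Psi(w^\top\xi)]=v^\top Fw\;\mathbb E\Psi'(w^\top\xi)+O(\nu\log^2T).$$

Taking $\Psi(x)=x$ proves the first assertion. Taking complex exponentials shows that the characteristic function $\varphi$ of $v^\top\xi$ satisfies
$$\varphi'(x)=-x\,(v^\top Fv)\,\varphi(x)+o(1)$$
uniformly on compact sets. Solving this equation with $\varphi(0)=1$ proves the second assertion. ∎

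### A.3 Passage to the frequency domain

**Proposition 1.** Every subsequence has a further subsequence along which $d$ converges and the following statements hold. We keep the notation $d$ for the limit. There are even functions $a$ and $f$ with
$$c\le a\le C,\qquad 0\le f\le C,\qquad \int f\ge c_0\|\theta\|^2,$$
whose Fourier coefficients are the limits of $A_{n,n-m}$ and $F_{n,n-m}$. Put $\tau_m=\int\cos(m\omega)f/a$.

(i) For each fixed $m$, $\hat\tau_m\xrightarrow{p}\tau_m$.

(ii) There is a deterministic invertible matrix $L_\infty$ with $(L_\infty)_{1,1}^2=\exp\int\log a$ such that
$$\widehat L\xrightarrow{p}L_\infty,\qquad \hat e_2\xrightarrow{d}N\{0,L_\infty(\tau_{i-j})_{i,j\le h}L_\infty^\top\}.$$

(iii) We have $T^{-1}\|\hat e_1\|^2\xrightarrow{p}\int|d|^2f/a^2$ and $T^{-1}\|D_{11}\hat e_1\|^2\xrightarrow{p}\int|d|^4f/a^2$.

(iv) Let $W$ be Toeplitz with a fixed trigonometric polynomial symbol $w$, up to bounded changes in a bounded number of entries. Then $T^{-1}\operatorname{tr}(W\,\mathbb EQ)\to\int w/a$.

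*Proof. Step 1: limiting symbols.* Let $M$ be $A$ or $F$. Then
$$|M_{t,s}-M_{t-1,s-1}|\le C/(ts).$$
For $S$ and $F$ this follows from (A.3). For $DD^\top$ the difference is $d_{t-1}d_{s-1}$. Summing along diagonals gives, for $m\ge0$,
$$|M_{t+m,t}|\le C\frac{\log(2+m)}{1+m},\qquad |M_{t+m,t}-M_{n,n-m}|\le \frac Ct. \tag{A.9}$$
The first bound is square summable in $m$.

Choose a subsequence along which $d$ and all the entries $A_{n,n-m}$ and $F_{n,n-m}$ converge. The limits define even functions $a,f\in L^2$. Their finite Toeplitz sections are limits of principal submatrices of $A$ and $F$. This gives $c\le a\le C$ and $0\le f\le C$ almost everywhere. Condition 3(i) gives $F_{n,n}\ge c_0\|\theta\|^2$, and hence the bound on $\int f$.

*Step 2: averages over the sample.* Let $a_J$ and $f_J$ be the Fejér means of order $J$. They obey the same upper and lower pointwise bounds and converge in $L^2$. Define the circulant matrices
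$$A^{(J)}=\sum_ja_J(\omega_j)g_jg_j^*,\qquad F^{(J)}=\sum_jf_J(\omega_j)g_jg_j^* .$$
By (A.9) and dominated convergence over the diagonals,
$$\lim_{J\to\infty}\limsup_{T\to\infty}T^{-1/2}\big(\|A_{11}-A^{(J)}\|_F+\|F_{11}-F^{(J)}\|_F\big)=0 .$$
The matrices $\Omega$ and $W$ have analogous approximations, with symbols $|d|^2$ and $w$.

Products of matrices with bounded spectral norm are Lipschitz in the norm $T^{-1/2}\|\cdot\|_F$. So are inverses of uniformly positive definite matrices. In addition, $T^{-1}\sum_j|g_j^*Mg_j|\le T^{-1/2}\|M\|_F$ for every matrix $M$. We may therefore substitute the circulants, pass from Riemann sums to integrals, and let $J\to\infty$. This gives
$$\frac1T\sum_j\cos(m\omega_j)\frac{g_j^*A_{11}^{-1}F_{11}A_{11}^{-1}g_j}{g_j^*A_{11}^{-1}g_j}\to\tau_m. \tag{A.10}$$
It also shows that the normalized trace of any fixed product of $\Omega$, $W$, $A_{11}^{-1}$ and $F_{11}$ tends to the integral of the product of their symbols. Together with Lemma 3, this proves (iv).

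By (A.7) and Lemmas 2 and 4, any deterministic $W_0$ of bounded norm satisfies
$$T^{-1}\lambda^\top W_0\lambda=T^{-1}\operatorname{tr}(W_0A_{11}^{-1}F_{11}A_{11}^{-1})+o_p(1). \tag{A.11}$$
Taking $W_0=\Omega$ and $W_0=\Omega^2$ proves (iii).

*Step 3: the unknown filter cancels.* Put $v_j=D_{11}g_j/\|D_{11}g_j\|$. By (A.1) and (A.2),
$$\frac{|g_j^*\hat e_1|^2}{1-g_j^*Hg_j}=\frac{|v_j^*\lambda|^2}{v_j^*Qv_j}.$$
Apply Lemma 3 to real and imaginary parts. Fourth moments and a union bound give
$$\max_j|v_j^*(Q-A_{11}^{-1})v_j|\xrightarrow{p}0 .$$
The numbers $v_j^*A_{11}^{-1}v_j$ lie in $[c,C]$. By Lemma 2, $\mathbb E|v^*\lambda|^2\le C\|v\|^2$ for every deterministic $v$. Hence the denominators in (4) are positive with probability tending to one, and replacing $Q$ by $A_{11}^{-1}$ changes $\hat\tau_m$ by $o_p(1)$.

Next, $\|D_{11}g_j-d(e^{-i\omega_j})g_j\|\le CT^{-1/2}$, and the limiting polynomial has finitely many zeros. Thus
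$$T^{-1}\sum_j\min_{|\zeta|=1}\|v_j-\zeta g_j\|\to0 .$$
By the same moment bound and the Cauchy–Schwarz inequality, replacing $v_j$ with $g_j$ changes the average by $o(1)$ in $L^1$.

What remains is $T^{-1}\lambda^\top W_0\lambda$, where
$$W_0=\sum_j\frac{\cos(m\omega_j)}{g_j^*A_{11}^{-1}g_j}\,g_jg_j^*,\qquad \|W_0\|\le C .$$
Equations (A.10) and (A.11) prove (i).

*Step 4: the end of the sample.* Let $A=LL^\top$ be the Cholesky factorization, and put $\overline L=D_{22}^{-1}L_{22}$. This $h\times h$ matrix is lower triangular with positive diagonal, and it and its inverse are bounded. Pass to a subsequence on which $\overline L\to L_\infty$. Equation (A.7) becomes
$$\hat e_2=\overline L\,(L^{-1}\xi)_2. \tag{A.12}$$
The Woodbury identity, the $n$-row version of (A.1) and Lemma 3 give
$$(\widehat L\widehat L^\top)^{-1}=(D^\top Q^+D)_{22}=D_{22}^\top Q^+_{22}D_{22}=(\overline L\,\overline L^\top)^{-1}+o_p(1).$$
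By continuity of the Cholesky factorization, $\widehat L\xrightarrow{p}L_\infty$.

Fix $i\le h$ and let $t=T+i$. Write $A_{[t]}$ for the leading $t\times t$ block of $A$. The first $t$ entries of row $t$ of $L^{-1}$ form the vector
$$l^{(t)}=A_{[t]}^{-1}\mathbf 1_t\big/(\mathbf 1_t^\top A_{[t]}^{-1}\mathbf 1_t)^{1/2},$$
and its other entries vanish.

Index the coordinates backward from $t$, and extend $A_{[t]}$ by the identity to $\ell^2(\mathbb N_0)$. By (A.9), each column converges in $\ell^2$ to the corresponding column of $\mathcal T(a)$. These operators and their inverses are uniformly bounded, so both converge strongly. Thus $l^{(t)}$ converges in $\ell^2$ to the filter $l$ in (F3), and $L_{t,t}^2\to\exp\int\log a$.

Likewise $F$, indexed backward from $n$ and extended by zero, converges strongly to $\mathcal T(f)$. Therefore
$$(L^{-1}FL^{-\top})_{T+i,T+j}\to\int\cos\{(i-j)\omega\}\Big|\sum_ml_me^{im\omega}\Big|^2f=\tau_{i-j}.$$
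Lemma 4, the Cramér–Wold device and (A.12) prove (ii). ∎

### A.4 Proof of Theorem 1

It suffices to show that every subsequence has a further subsequence along which the conclusions hold.

For fixed $\theta$, equation (A.1) gives $\theta^\top\widehat M\theta=T^{-1}Y^\top P^\top QPY$. By Lemmas 1 and 2 and polarization, we may assume that $\widehat M$ converges in probability to a deterministic matrix $M$. Also,
$$\theta^\top\widehat M\theta=T^{-1}\|\hat e_1(\theta)\|^2+\hat\beta(\theta)^\top\Lambda\hat\beta(\theta).$$
For $\theta\ne0$, Proposition 1(iii) shows that the first term has a positive limit along a further subsequence. Hence $M\succ0$ and $\hat\theta\xrightarrow{p}\theta_*:=\chi(M)$.

The vector $\hat e_2(\theta)$ is linear in $\theta$, and $\hat\tau_m(\theta)$ is a quadratic form in $\theta$. Their coefficients are $O_p(1)$, by Proposition 1 applied to the coordinate vectors and their pairwise sums. Replacing $\hat\theta$ with $\theta_*$ therefore changes both by $o_p(1)$.

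Applying Proposition 1 at $\theta_*$ yields
$$\widehat\Sigma\xrightarrow{p}\Sigma_\infty:=L_\infty(\tau_{i-j})_{i,j\le h}L_\infty^\top,\qquad \hat e_2\xrightarrow{d}N(0,\Sigma_\infty).$$
Since $\theta_*\ne0$, the function $f/a$ is positive on a set of positive measure. A nonzero trigonometric polynomial has finitely many zeros, so $\Sigma_\infty\succ0$.

Finally, $\hat\psi$ converges in probability to a deterministic vector with last entry 1. Equation (2) and Slutsky's theorem give all the conclusions. ∎

### A.5 Proof of Theorem 2

We verify Conditions 1–3 with $d(\zeta)=1-\zeta$ and adjusted constants.

*Condition 1.* The moving-average coefficients of $w_t-w_{t-1}$ are $I$ at lag 0 and $(\Pi-I)\Pi^{j-1}$ at lag $j\ge1$. Their norms are at most $C/(j+1)$, because $(1-\phi)\phi^{j-1}\le1/j$ on $[0,1]$. After diagonalization, each scalar filter has $\ell^1$ norm at most 2. The map from innovations to differences therefore has bounded norm. The row $u_1$ is a bounded linear function of finitely many innovation vectors. This proves the covariance bound.

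For $t\ge2$ we can write
$$u_t=\sum_{i=1-q'}^t\Psi_{t-i}\epsilon_i,\qquad \|\Psi_j\|\le C/(j+1).$$
If $t,s\ge3$, then $\Gamma_{t,s}-\Gamma_{t-1,s-1}=\Psi_{t+q'-1}\Sigma\Psi_{s+q'-1}^\top$, which is $O(1/(ts))$. If $s\le2$, both covariances involve only innovations dated at most 2, so both are $O(1/t)$. The case $t\le2$ is symmetric. This proves (3).

*Condition 2.* Let $v$ be the column of $V$ belonging to a coordinate in (ii). The vector $(w_{i1},\epsilon_{i2},\dots,\epsilon_{in})$ has independent entries with variances at least $c_0$. Its $t$th entry is $v_t+(1-\phi_i')\sum_{s<t}v_s$. This linear map of $v$ has norm at most $1+C_0n/T$, so $\operatorname{Cov}(v)\succeq cI$. Summing over at least $c_0T$ such columns proves Condition 2.

*Condition 3.* The map from $(w_{1-q'},\dots,w_n)$ to its innovations has bounded norm. Hence the covariance matrix of this stacked vector is at least $cI$.

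The coefficients of $(\theta^\top,\beta^\top)u_n$ on the stacked vector are obtained by differencing a sequence of $q'+1$ coefficient vectors. That sequence is recovered by at most $q'+1$ partial sums. Thus the variance is at least $c(\|\theta\|^2+\|\beta\|^2)$, which proves part (i).

For part (ii), split a unit vector $\beta$ by lag into $\beta_0,\dots,\beta_{q'}$. Then $\operatorname{Cov}(X_1\beta)$ dominates $c$ times the $T\times T$ Toeplitz matrix with symbol
$$f_\beta(\omega)=\Big\|\sum_j\beta_je^{ij\omega}\Big\|^2.$$
By the Fejér–Riesz theorem, $f_\beta$ is the squared modulus of a polynomial of degree at most $q'$ whose coefficient vector has unit Euclidean norm. Factoring the polynomial and using Jensen's formula bounds the $\ell^1$ norm of its coefficients by $2^{q'}\exp(\frac12\int\log f_\beta)$. Hence $\exp\int\log f_\beta\ge4^{-q'}$.

The Toeplitz determinant is a product of finite-past prediction variances. Each is at least $\exp\int\log f_\beta$, by Kolmogorov's formula. Therefore $\det\operatorname{Cov}(X_1\beta)\ge(c\,4^{-q'})^T$. The dimension requirement follows from assumption (i). ∎

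### A.6 Proof of Theorem 3

Least squares is invariant under nonsingular transformations of $x_t$, so assume $\operatorname{Cov}(\eta_t)=I$. Take $d(\zeta)=1-\phi\zeta$. Then $V$ has independent standard normal entries and is independent of $Z$. The rows of $DZ$ are fixed nondegenerate linear functions of two consecutive innovation vectors, apart from the first row. Also, $\det\operatorname{Cov}(X_1\beta)=1$ for unit $\beta$. Conditions 1–3 follow.

We work along subsequences given by Proposition 1. All the limits found below are unique, so they hold along the whole sequence.

*The symbol $a$.* Here $S$ is a multiple of the identity, so $a=|d|^2+s$ for some constant $s\ge0$. Since $\operatorname{tr}(\Omega Q)=\operatorname{tr}(I-H)=T-p$, Proposition 1(iv) gives $s\int1/a=\kappa$. In particular $s>0$, and we may factor
$$a=G|1-re^{i\omega}|^2,\qquad |r|<1,\qquad G=\exp\int\log a .$$
Comparing coefficients and using $\int1/a=1/\{G(1-r^2)\}$ gives
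$$Gr=\phi,\qquad G(1+r^2)=1+\phi^2+s,\qquad s=\kappa G(1-r^2).$$
Consequently
$$(1-\kappa)G^2-(1+\phi^2)G+(1+\kappa)\phi^2=0 .$$
This quadratic is nonpositive at $|\phi|$, while $G>|\phi|$. So $G$ is its larger root, and $G,r,s$ agree with (6). Proposition 1(ii) gives $\widehat L^2\xrightarrow{p}G$.

Put $I_1=\int1/a=\kappa/s$. We have $\int a^{-2}=I_1^2(1+r^2)/(1-r^2)$ and $\Delta=G\{1-\kappa-(1+\kappa)r^2\}$. Therefore
$$\int|d|^2/a^2=I_1-s\int a^{-2}=\Delta I_1^2. \tag{A.13}$$

*The symbol $f$.* Let $f_\theta$ be the spectral density of the filtered series $DZ\theta$ after its first entry, normalized to have mean equal to its variance. By independence, Lemma 2 and Proposition 1(iv),
$$T^{-1}\|\hat e_1(\theta)\|^2=\theta^\top\widehat M\theta\xrightarrow{p}\int f_\theta/a. \tag{A.14}$$
The definition of $F$ gives $f=f_\theta+b_*$, where $b_*=\lim\mathbb E\|\hat\beta(\theta)\|^2$. Compare (A.14) with Proposition 1(iii) and use (A.13). This gives
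$$b_*\Delta I_1^2=s\int f_\theta/a^2. \tag{A.15}$$
By the proof of Theorem 1, the limiting forecast variance is $G\int f/a$, evaluated at the limit of $\hat\theta$.

*Part (a).* Here $f_\theta=\sigma^2$, so $f$ is constant. The two expressions for the residual variance give $f\Delta I_1^2=\sigma^2I_1$. The forecast variance is thus $GfI_1=\sigma^2G/\Delta$, and the residual variance is $\sigma^2\kappa/s$.

If $\phi=1$, the numerator of the Durbin–Watson statistic is $\|D_{11}\hat e_1\|^2$ minus the square of the first residual. That residual is $O_p(1)$ by Lemma 2. By Proposition 1(iii), the limit is
$$\frac{\int|d|^4/a^2}{\int|d|^2/a^2}=\frac{1-\kappa}{\Delta I_1^2}-s .$$
Substituting $\Delta=2\kappa$, $I_1=(1-\kappa^2)/(4\kappa)$ and $s=4\kappa^2/(1-\kappa^2)$ gives $4-4/(1+\kappa)^2$.

*Part (b).* Write $\varepsilon_t=(\epsilon_t,\epsilon_t^S)$ and $\|v\|_\Sigma^2=\operatorname{Var}(v^\top\varepsilon_t)$. If the filtered series is $v_0^\top\varepsilon_t-v_1^\top\varepsilon_{t-1}$, then
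$$G\int f_\theta/a=\|v_0\|_\Sigma^2+\frac{\|v_1-rv_0\|_\Sigma^2}{1-r^2}. \tag{A.16}$$
Let $\gamma$ be the regression coefficient of $\epsilon_t$ on $\epsilon_t^S$. By (A.14), the limit of joint least squares minimizes (A.16) subject to the first entry of $v_0$ being 1. The minimizer is $v_0=(1,-\gamma^\top)^\top$ and $v_1=rv_0$. In particular, $\hat\alpha_1\xrightarrow{p}r$.

Formula (A.16) also shows that the first step of LLM-CPI estimates the surrogate autoregressive matrix as $rI+o_p(1)$. The joint minimizer is therefore feasible in the limiting second step, and the two estimators have the same limit.

At this limit, $f_\theta=\sigma_e^2a/G$. Equation (A.14) gives the residual variance $\sigma_e^2/G$. Equation (A.15) gives $Gb_*I_1=\sigma_e^2s/\Delta$, so the forecast variance is $\sigma_e^2(1+s/\Delta)$.

*Part (c).* Let the coefficients on $y_{t-1}$ and $y_t^S$ be $\alpha_1$ and $\gamma-v$. With $\|v\|_S^2=\operatorname{Var}(v^\top\epsilon_t^S)$, formula (A.16) becomes
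$$\sigma_e^2+\|v\|_S^2+\frac{\sigma_e^2(\alpha_1-r)^2+\|(\alpha_1-\phi)\gamma+(\phi-r)v\|_S^2}{1-r^2}.$$
Minimize over $v$ and use $\|\gamma\|_S^2=\sigma^2\rho^2$. This leaves
$$\sigma_e^2+\frac{\sigma^2}{1-r^2}\big\{(1-\rho^2)(\alpha_1-r)^2+\mu\rho^2(\alpha_1-\phi)^2\big\}.$$
Minimizing over $\alpha_1$ gives the stated limit. ∎
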